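# The Sharpest Bounds Implied by Dynamic Programming Sweeps, and a Deterministic Method That Closes Them Superlinearly

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A system moves in a finite set $S$ of $N\ge2$ states. In state $x$ an action $a$ is chosen from a finite set $A$, a reward $g(x,a)$ is received, and the next state is $y$ with probability $p(y;x,a)$. Rewards are discounted by a factor $\alpha$, $0<\alpha<1$, and we put $t=(1-\alpha)^{-1}$. Write $u_r$ for the expected return of a policy $r$. The optimal return $u^*=\sup_r u_r$ is the fixed point of the transformation

$$(Uv)(x)=\max_a\Big[g(x,a)+\alpha\sum_y p(y;x,a)v(y)\Big].$$

By a *sweep at* $v$ we mean the computation of $Uv$ and of one maximizing action in each state.

MacQueen [11, Theorem 2] obtained from each sweep of value iteration a lower and an upper bound on $u^*$. He proved that both tend monotonely to $u^*$, and that the current policy earns at least the lower bound. If $G$ is the distance between his bounds after one sweep, the distance after $n$ sweeps is at most $\alpha^{n-1}G$. It is exactly this when the initial function is zero and there are two absorbing states with different rewards.

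Each of MacQueen's bounds uses a single sweep. We determine the sharpest bounds that follow from all the sweeps made so far, when nothing else is known about $A$, $g$ and $p$. We then make the next sweep at the lower bound. The resulting method is deterministic, has no parameters, and retains all four conclusions of MacQueen's theorem. After $n$ sweeps the distance between its bounds is at most

$$G\,\min\Big\{\alpha^n,\ (K/n)^{2n/N}\Big\},\qquad K=\big(7N\log_2 2t\big)^{N^2}.$$

This holds from every initial function, with no assumption of ergodicity, smoothness or uniqueness of the optimal policy. The constant $K$ is independent of the number of actions, and involves the discount factor only through $\log t$. Moreover, the bounds meet after at most $N^2|A|$ sweeps, whatever $\alpha$ may be.

MacQueen left undecided how his method compares with Howard's policy iteration [6], which also uses the rewards and transition probabilities of the current policy. We show that, even with this information, every deterministic method has worst-case error at least $(\kappa/n)^{2n/N}$, where $\kappa>0$ depends on $N$ and $\alpha$. Here the rewards lie in $[-1,1]$ and the worst case is taken over all finite action sets. Thus the exponent $2/N$ is the best possible for deterministic methods, and value determination is not needed to attain it.

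These results count sweeps and assume exact arithmetic. The work between sweeps is much greater than in MacQueen's method, although Corollary 2 reduces it to two linear programs without loss in the rate. The constant $K$ is large and is not claimed to be optimal. For $n\le K$ the estimate gives only $\alpha^nG$. The optimality statement does not cover randomized methods.

The bounds are given by Theorem 1 of Section 2, which applies to any sequence of sweeps, including MacQueen's own. The main result is Theorem 2 of Section 3. The limit on deterministic methods is Theorem 3 of Section 4.

MacQueen's bounds were sharpened by Porteus [14], and the effect of ergodicity on the convergence was studied by Morton and Wecker [12]. The accelerations of value iteration in [5, 9, 10, 20] have geometric guarantees for fixed $\alpha$. The lower bounds in [5, 10] use a number of states that grows with $n$. Chen, Li and Yannakakis [3] treat all contractions in the maximum norm, and their method reaches accuracy $\varepsilon$ in $O(N\log(t/\varepsilon))$ sweeps for bounded rewards. Ours needs $o(\log(1/\varepsilon))$ for fixed $N$ and $\alpha$.

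The closest work is that of Kolarijani and Mohajerin Esfahani [8] and of Zhou, Mo and Yu [19]. Their quasi-Newton methods converge geometrically in the large and superlinearly near the solution, whereas the superlinear estimate above is explicit, global and uniform over problems. For policy iteration as Newton's method, and its superlinear convergence, see [15, 2]. For iteration counts that grow with $|A|$ and $t$, see [18]. A saving of a doubly logarithmic factor also occurs in Radzik's analysis [16] of Newton's method in one variable.

**2. Notation and preliminaries.** We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, and identify a constant with the corresponding constant function. For a stochastic matrix $P$, let $R(P)=(I-\alpha P)^{-1}$. This matrix is nonnegative and has row sums $t$.

Call a transformation $F$ of the functions on $S$ *regular* if it is monotone and $F(v+c)=Fv+\alpha c$ for constants $c$. A regular $F$ is a contraction of modulus $\alpha$ in $\|\cdot\|$ [1], so its iterates converge to a unique fixed point $f$. It follows that $Fv\ge v$ implies $f\ge Fv$, and $Fv\le v$ implies $f\le Fv$. In particular, the larger of two regular transformations has the larger fixed point. Applied to $v+c$, the same implications give MacQueen's inequalities

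$$v+t\min_x(Fv-v)(x)\ \le\ f\ \le\ v+t\max_x(Fv-v)(x).\tag{1}$$

Suppose that sweeps have been made at arbitrary functions $v_1,\dots,v_n$. Let $r_k(x)$ be the action returned in state $x$ by the $k$th sweep, ties being broken in any way. The *record* is the list $(v_k,Uv_k,r_k)$, $k\le n$. A problem with the same $S$ and $\alpha$, and any finite action set, is *consistent* with the record if its transformation takes the value $Uv_k$ at each $v_k$, with $r_k(x)$ a maximizing action in state $x$.

In a given state, an action amounts to an affine function $\ell(v)=b+\alpha\,q\cdot v$, where $b$ is real and $q$ is a probability vector. Let $\Gamma_n(x)$ be the set of such functions that satisfy

$$\ell(v_k)\le (Uv_k)(x),\qquad k=1,\dots,n.$$

For $a\in A_n(x)=\{r_1(x),\dots,r_n(x)\}$, let $\Gamma_n(x,a)$ consist of the members of $\Gamma_n(x)$ for which equality holds whenever $r_k(x)=a$. This is a compact polytope, and it contains the true affine function of $a$ in state $x$. Define

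$$(U_n'v)(x)=\max_{a\in A_n(x)}\ \min_{\ell\in\Gamma_n(x,a)}\ell(v),\qquad (U_n''v)(x)=\max_{\ell\in\Gamma_n(x)}\ell(v).$$

The last maximum is attained, since the greatest admissible $b$ is a continuous function of $q$. Both transformations are regular and depend only on the record, and

$$U_n'v_k=Uv_k=U_n''v_k,\qquad k\le n.\tag{2}$$

Let $u_n'$ and $u_n''$ be their fixed points. Let $\pi_n$ be a stationary policy such that $\pi_n(x)$ attains the maximum in $(U_n'u_n')(x)$.

Taking the worst or best transition law separately in each state is the standard device for problems with uncertain transition probabilities [17, 7]. Here the uncertainty sets come from the sweeps.

**Theorem 1.** *For any record:*

*(i) $u_n'\le u_{\pi_n}\le u^*\le u_n''$.*

*(ii) Some consistent problem has optimal return $u_n'$, and some consistent problem has optimal return $u_n''$.*

*(iii) After any further sweep, $u_n'\le u_{n+1}'$ and $u_n''\ge u_{n+1}''$.*

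Thus the record does not permit either bound to be improved in any state, nor does it guarantee more than $u_n'$ for any policy.

*Proof.* (i) Every true action in state $x$ belongs to $\Gamma_n(x)$. Hence $U\le U_n''$ and $u^*\le u_n''$. The true action $\pi_n(x)$ belongs to $\Gamma_n(x,\pi_n(x))$, so its value at $u_n'$ is at least $(U_n'u_n')(x)=u_n'(x)$. Therefore $u_{\pi_n}\ge u_n'$.

(ii) For each $x$ and $a\in A_n(x)$, replace the action $a$ by a member of $\Gamma_n(x,a)$ that is least at $u_n'$. Make the other actions in state $x$ copies of one of these. The new problem is consistent, and its transformation fixes $u_n'$.

For the upper bound, add one action to the true problem, given in state $x$ by a member of $\Gamma_n(x)$ that is greatest at $u_n''$. This problem is consistent, and its transformation fixes $u_n''$.

(iii) A further sweep can only enlarge $A_n(x)$ and shrink $\Gamma_n(x)$ and $\Gamma_n(x,a)$. So $U_n'\le U_{n+1}'$ and $U_n''\ge U_{n+1}''$. ∎

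Let $L_k'$ and $L_k''$ be the least and greatest values of $Uv_k-v_k$. The bounds of MacQueen and Porteus compare with ours as follows.

**Corollary 1.** *For every $k\le n$,*

$$v_k+tL_k'\le Uv_k+\alpha tL_k'\le u_n'\le u_n''\le Uv_k+\alpha tL_k''\le v_k+tL_k''.$$

*Proof.* The outer inequalities follow from $t=1+\alpha t$. For the others, take either problem of Theorem 1(ii), write (1) at $v_k$, and apply the transformation of that problem to it. ∎

The rate of convergence will rest on two lemmas. The first is related to O'Cinneide's entrywise perturbation bounds for Markov chains [13]. It matters here that no factor $t$ appears in the conclusion.

**Lemma 1.** *Let $0\le\delta\le1/(8N)$, and let $P,Q$ be stochastic matrices with*

$$|Q(x,y)-P(x,y)|\le\delta\big(\min\{P(x,y),Q(x,y)\}+1/t\big),\qquad x\ne y.$$

*Then $\|R(Q)\rho-R(P)\rho\|\le4N\delta\,\|R(P)\rho\|$ for every function $\rho\ge0$.*

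*Proof.* First let $M$ be any stochastic matrix and $d=R(M)\rho$, so that $d\ge\alpha Md\ge0$. Fix $x$ and put $f=\min\{d,d(x)\}$. Then $f-\alpha Mf\ge0$, and the value of this function at $x$ is

$$s=(1-\alpha)d(x)+\alpha\sum_yM(x,y)\big(d(x)-d(y)\big)^+.$$

Since $f=R(M)(f-\alpha Mf)$, we have $R(M)(z,x)\,s\le f(z)\le\|d\|$ for every $z$. Also

$$s-\alpha\sum_yM(x,y)\big(d(y)-d(x)\big)^+=\rho(x)\ge0,$$

so $\alpha\sum_yM(x,y)|d(y)-d(x)|\le2s$. Summing over $x$ gives

$$\sum_xR(M)(z,x)\,\alpha\sum_yM(x,y)\,|d(y)-d(x)|\le2N\|d\|.\tag{3}$$

Now let $M_\theta=P+\theta(Q-P)$ and $d_\theta=R(M_\theta)\rho$ for $0\le\theta\le1$. The rows of $Q-P$ sum to zero, so

$$\frac{\partial d_\theta(z)}{\partial\theta}=\sum_xR(M_\theta)(z,x)\,\alpha\sum_{y\ne x}(Q-P)(x,y)\big(d_\theta(y)-d_\theta(x)\big).$$

Here $|(Q-P)(x,y)|\le\delta M_\theta(x,y)+\delta/t$. By (3), the first term contributes at most $2N\delta\|d_\theta\|$. The second contributes at most $N\delta\|d_\theta\|$, since $d_\theta\ge0$ and $R(M_\theta)$ has row sums $t$. Gronwall's inequality yields $\|d_1-d_0\|\le(e^{3N\delta}-1)\|d_0\|$. This is at most $4N\delta\|d_0\|$ because $3N\delta\le3/8$. ∎

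The second lemma counts caps of a ball, as is customary in the approximation of convex sets (compare [4]).

**Lemma 2.** *Let $q_1,\dots,q_l\in[0,1]^{N-1}$. For $k<l$, let $\delta_k$ be the smaller of $1$ and the Euclidean distance from $q_k$ to the convex hull of $q_{k+1},\dots,q_l$. Then*

$$\sum_{k<l}\delta_k^{N/2}\le2\cdot3^{N-1}N^{N/2-1}.$$

*Proof.* Put $m=N-1$. Let $C_k$ be the set of points within distance $1$ of the convex hull of $q_k,\dots,q_l$. These sets decrease with $k$ and lie in $[-1,2]^m$.

Suppose $\delta=\delta_k>0$. Choose orthonormal coordinates $z$, with origin $q_k$, in which all later points have $z_1\le-\delta$. Then $z_1\le1-\delta$ on $C_{k+1}$. The box

$$1-\delta<z_1\le1-\delta/2,\qquad |z_i|\le\tfrac12\sqrt{\delta/m}\quad(2\le i\le m)$$

lies in the unit ball, since $(1-\delta/2)^2+\delta/4\le1$. It therefore lies in $C_k\setminus C_{k+1}$. Its volume is $\delta^{N/2}/(2m^{N/2-1})$. The boxes for different $k$ are disjoint, so their volumes add up to at most $3^m$. ∎

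**3. The algorithm.** Choose any function $v_1$. After the sweeps at $v_1,\dots,v_n$, form $u_n'$, $u_n''$ and $\pi_n$ as in Section 2, and put

$$v_{n+1}=u_n'.$$

If only the latest sweep were kept in the record, this rule would give $v_{n+1}=Uv_n+\alpha tL_n'$, which is MacQueen's iteration apart from an additive constant. The only change is that the earlier sweeps are retained.

Let $G=t(L_1''-L_1')$, $\lambda=\log_2 2t$ and $K=(7N\lambda)^{N^2}$.

**Theorem 2.** *For every problem, every $v_1$ and every $n\ge1$:*

*(i) $u_n'\le u^*\le u_n''$, and each bound is the optimal return of a problem consistent with the record.*

*(ii) $u_n'\le u_{n+1}'$ and $u_n''\ge u_{n+1}''$.*

*(iii) $\|u_n''-u_n'\|\le G\min\{\alpha^n,\ (K/n)^{2n/N}\}$.*

*(iv) The stationary policy $\pi_n$ has return at least $u_n'$.*

*(v) If $n\ge N^2|A|$, then $u_n'=u^*=u_n''$ and $\pi_n$ is optimal.*

*Proof.* Parts (i), (ii) and (iv) are contained in Theorem 1.

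Adding a constant to $v_1$ changes neither $G$ nor the sets $\Gamma$, so we may assume $L_1'=0$. Put $\rho_k=Uv_k-v_k$. Then $\rho_1\ge0$. For $k\ge2$ we have $U\ge U_{k-1}'$ and $U_{k-1}'v_k=v_k$, so $\rho_k\ge0$ as well. Put $E_k=\|u^*-v_k\|$. By (1), $E_1\le G$.

(iii) *The rate.* We first bound $E_{n+1}$, and pass to the upper bound at the end.

*Step 1. A worst case for each policy $r_k$.* Let $w_k$ be the fixed point of the regular transformation

$$(W_kv)(x)=\min\{\ell(v):\ell\in\Gamma_k(x,r_k(x))\}.$$

Since $W_kv_k=Uv_k\ge v_k$ and $W_k\le U_k'$,

$$v_k\le Uv_k\le w_k\le v_{k+1}\le u^*.\tag{4}$$

In particular, $E_{k+1}\le\|Uu^*-Uv_k\|\le\alpha E_k$.

In each state choose an $\ell$ attaining the minimum in $W_kw_k$. Together these form an affine map $H_kv=b_k+\alpha P_kv$, with $P_k$ stochastic, such that

$$H_kw_k=w_k,\qquad H_kv_k=Uv_k,\qquad H_jv_k\le Uv_k\quad(j>k).\tag{5}$$

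Put $d_k=w_k-v_k$. By (5), $d_k=R(P_k)\rho_k$. By (4) and (1), $0\le\rho_k\le d_k\le u^*-v_k\le t\|\rho_k\|$. Hence

$$\|d_k\|\le E_k\le t\|d_k\|.\tag{6}$$

We shall prove that, if $E_{n+1}>0$,

$$\sum_{k=1}^n\big(E_{k+1}/E_k\big)^{N/2}\le K.\tag{7}$$

*Step 2. Types of matrices.* Let $\sigma=1/(8N)$ and $\beta_i=(1+\sigma)^i/t$. The intervals $[\beta_i-1/t,\ \beta_{i+1}-1/t)$, $i\ge0$, have lengths $\sigma\beta_i$ and cover $[0,1]$. The number that meet $[0,1]$ is at most

$$1+\frac{\ln 2t}{\ln(1+\sigma)}\le1+(8N+1)\ln2t\le7N\lambda.$$

The *type* of a stochastic matrix is the array of intervals containing its off-diagonal entries. There are at most $(7N\lambda)^{N(N-1)}$ types.

Within a type, map each interval affinely onto $[0,1)$. The off-diagonal entries of row $x$ of a matrix $P$ then become a point $\widehat P(x)$ of $[0,1]^{N-1}$. If $P$ and $Q$ have the same type, Lemma 1 applies with $\delta=\sigma\min\{1,\max_x|\widehat P(x)-\widehat Q(x)|\}$. For $\rho\ge0$ it gives

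$$\|R(Q)\rho-R(P)\rho\|\le\tfrac12\min\Big\{1,\ \max_x|\widehat P(x)-\widehat Q(x)|\Big\}\,\|R(P)\rho\|.\tag{8}$$

*Step 3. Repetition of a type.* Let $j>k$, and suppose $P_j$ and $P_k$ have the same type. By (5) and (8),

$$w_j-v_k=R(P_j)(H_jv_k-v_k)\le R(P_j)\rho_k\le d_k+\tfrac12\|d_k\|.$$

Since $v_j\ge w_k$, it follows that

$$0\le d_j\le w_j-w_k\le\tfrac12\|d_k\|.\tag{9}$$

Let $J=\lceil2\lambda\rceil$, so that $2^J\ge4t^2$ and $J\le3\lambda$. List the indices $k\le n$ of each type in increasing order. Divide each list into $J$ *classes*, according to position in the list modulo $J$.

Suppose $j>k$ are in the same class, and let $k'$ follow $k$ in the list of their type. Then $j$ is at least $J-1$ places after $k'$. By (6) and (9),

$$tE_j\le t^2\|d_j\|\le t^22^{1-J}\|d_{k'}\|\le\tfrac12E_{k'}\le\tfrac12E_{k+1}.\tag{10}$$

*Step 4. A slow iteration has a row far from the later rows of its class.* Fix a class, and a member $k$ other than the last. Let $\delta_k(x)$ be the smaller of $1$ and the distance from $\widehat P_k(x)$ to the convex hull of the points $\widehat P_j(x)$, where $j$ runs over the later members of the class. Put $\delta_k=\max_x\delta_k(x)$. We claim that

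$$E_{k+1}\le\delta_kE_k.\tag{11}$$

For each $x$, take convex weights that give the nearest point of this hull, and average the $x$th components of the maps $H_j$ with those weights. This defines an affine map $Hv=b+\alpha Qv$. The matrix $Q$ is stochastic and has the same type as $P_k$. Let $w$ be the fixed point of $H$.

By (5), $Hv_k\le Uv_k$. Hence (8) gives

$$w-v_k=R(Q)(Hv_k-v_k)\le R(Q)\rho_k\le d_k+\tfrac12\delta_k\|d_k\|,$$

and so $w-w_k\le\frac12\delta_kE_k$.

On the other hand, $0\le u^*-w_j\le E_j$. For each later member $j$ we therefore have, by (10),

$$u^*-H_ju^*=(I-\alpha P_j)(u^*-w_j)\le E_j\le E_{k+1}/(2t).$$

The same bound holds for $u^*-Hu^*$, and thus $u^*-w=R(Q)(u^*-Hu^*)\le\frac12E_{k+1}$. Combining the two estimates,

$$0\le u^*-v_{k+1}\le u^*-w_k\le\tfrac12E_{k+1}+\tfrac12\delta_kE_k.$$

Taking the maximum over states proves (11).

*Step 5. Summation.* We have $\delta_k^{N/2}\le\sum_x\delta_k(x)^{N/2}$. Apply Lemma 2 to each of the $N$ rows, and allow $1$ for the last member of the class. By (11), one class contributes to the sum in (7) at most

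$$1+2\cdot3^{N-1}N^{N/2}\le(3\sqrt N)^N.$$

There are at most $3\lambda(7N\lambda)^{N(N-1)}$ classes, and $3\lambda(3\sqrt N)^N\le(7N\lambda)^N$. This proves (7).

The inequality of the arithmetic and geometric means now gives $(E_{n+1}/E_1)^{N/2}\le(K/n)^n$. With Step 1 we obtain

$$\|u^*-u_n'\|=E_{n+1}\le G\min\{\alpha^n,\ (K/n)^{2n/N}\},\tag{12}$$

which also holds if $E_{n+1}=0$.

*Step 6. The upper bound.* By Theorem 1(ii), some consistent problem has optimal return $u_n''$. The algorithm uses only the record, so the same $n$ sweeps are a possible run on that problem, with the same $G$ and $u_n'$. Applied to that problem, (12) is the assertion (iii).

(v) *Termination.* Let $Z_k(x,a)$ be the affine hull of the functions $v_j+c$, where $j\le k$, $r_j(x)=a$ and $c$ is constant. This set is empty or has dimension between $1$ and $N$, so it can be enlarged at most $N$ times as $k$ increases. There are thus at most $N^2|A|$ enlargements in all, and the first sweep makes $N$ of them. For $a\in A_k(x)$, every member of $\Gamma_k(x,a)$ agrees with the true action $a$ on $Z_k(x,a)$.

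Suppose $k\ge2$ and $v_k\ne u^*$. Then $\rho_k(x)>0$ for some $x$. Put $a=r_k(x)$. If $v_k$ belonged to $Z_{k-1}(x,a)$, we would have

$$v_k(x)=(U_{k-1}'v_k)(x)\ge(Uv_k)(x),$$

which is false. So the $k$th sweep makes an enlargement.

It follows that $v_k=u^*$ for some $k\le N^2|A|-N+2\le N^2|A|$. By (2), both $U_k'$ and $U_k''$ then fix $u^*$. Parts (i), (ii) and (iv) give the assertion for all $n\ge k$. ∎

The function $u_n'$ is the value of a finite discounted game of perfect information, in which one player chooses $a\in A_n(x)$ and the other a vertex of $\Gamma_n(x,a)$. The rate can be had without solving this game.

**Corollary 2.** *Use the rule $v_{n+1}=w_n$, with $w_n$ as in Step 1. Then $w_n\le u^*\le u_n''$, and parts (ii), (iii) and (iv) of Theorem 2 hold with $w_n$ and $r_n$ in place of $u_n'$ and $\pi_n$. Each of $w_n$ and $u_n''$ is obtained from one linear program with $O(N(N+n))$ variables and constraints.*

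*Proof.* Again assume $L_1'=0$. The true action $r_k(x)$ lies in $\Gamma_k(x,r_k(x))$. Hence $w_k\le u_{r_k}\le u^*$ and $Uw_k\ge W_kw_k=w_k$. Thus $\rho_k\ge0$ for all $k$, and (4) holds. Steps 1 to 6 use nothing else about the choice of $v_{k+1}$, except that it is determined by the record. Monotonicity follows from (4) and Theorem 1(iii).

The function $w_n$ is the greatest solution of $w\le W_nw$, and $u_n''$ is the least solution of $u\ge U_n''u$. In each state these inequalities involve the value of a linear program with $N+1$ variables and $O(N+n)$ constraints. The unknown function enters only its objective. Replacing each such program by its dual gives linear constraints in the unknown function and the dual variables. Subject to these, one maximizes $\sum_xw(x)$ or minimizes $\sum_xu(x)$. ∎

**4. A limit on deterministic methods.** Consider a method that knows $S$, $A$ and $\alpha$, makes $n$ sweeps, and then announces an estimate of $u^*$. Each choice may be an arbitrary function of the earlier answers. After the $k$th sweep we also tell the method $g(x,r_k(x))$ and $p(\cdot\,;x,r_k(x))$ for every $x$. It has no other access to $g$ and $p$. Ties are broken in favor of the action with the lowest number. MacQueen's method and those of Section 3 are of this kind, and so is policy iteration started from $r_1$.

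**Theorem 3.** *For every $N\ge2$ and $0<\alpha<1$ there is a $\kappa>0$ with the following property. For every $n\ge1$ and every such deterministic method, there is a problem with $N$ states, $n+1$ actions and rewards in $[-1,1]$ on which the estimate differs from $u^*$ by at least $(\kappa/n)^{2n/N}$ in some state.*

*Proof.* Let $m=N-1$ and $S=\{0,1,\dots,m\}$. State $0$ is absorbing, with reward zero under every action. Since $U(v+c)=Uv+\alpha c$, we may suppose that every sweep is made at a function with $v(0)=0$. We identify such functions with vectors in $\mathbb R^m$. Let $v_1,\dots,v_n$ be the points chosen by the method, and let $v_{n+1}$ be its estimate restricted to the states $1,\dots,m$.

Let $\omega$ be the volume of the Euclidean unit ball $B_1$ in $\mathbb R^m$. Put

$$\gamma=\frac{\alpha}{2m},\qquad\eta=\kappa_0n^{-2/N},\qquad\tau=\frac{8\eta}{\gamma},\qquad s_k=\frac{\eta^k}{8}.$$

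Here $\kappa_0>0$ depends only on $N$ and $\alpha$, and is so small that $\eta\le1/(16t\sqrt m)$ and $n(8\tau)^{N/2}\le\omega/2$ for all $n$.

We construct the actions as the method proceeds, starting with $c_0=0$. Given $v_k$, where $k\le n+1$, put $h_k=(v_k-c_{k-1})/s_{k-1}$. Let $q_k$ maximize $|h_k+q|$ over $q\in B_k$, and define

$$z_k=h_k+q_k,\qquad c_k=c_{k-1}-s_{k-1}q_k,\qquad B_{k+1}=\{q\in B_k:(q-q_k)\cdot z_k\le-\tau\}.$$

Then

$$v_k-c_k=s_{k-1}z_k,\qquad|c_j-c_k|\le2s_k\quad(j\ge k).\tag{13}$$

We check by induction that, for $k\le n+1$, the compact set $B_k$ has volume at least $\omega-(k-1)(8\tau)^{N/2}\ge\omega/2$. In particular it is not empty. Suppose this holds for $k$. Since $B_k$ lies in the ball of radius $|z_k|$ about $-h_k$, we have

$$|z_k|\ge2^{-1/m}\ge\tfrac12.\tag{14}$$

For $q\in B_k$, the inequality $|z_k+q-q_k|\le|z_k|$ gives $|q-q_k|^2\le-2(q-q_k)\cdot z_k$. The points removed from $B_k$ therefore lie within $\sqrt{2\tau}$ of $q_k$, and in a slab of thickness $\tau/|z_k|\le2\tau$. Their volume is at most $2\tau(8\tau)^{(m-1)/2}\le(8\tau)^{N/2}$, which completes the induction.

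From a state $x\ge1$, action $k$ leads to $y\ge1$ with probability $(1+q_k(y))/(2m)$, and otherwise to $0$. Its reward is chosen so that its affine function is

$$\ell_{k,x}(v)=c_k(x)+\gamma(\mathbf 1+q_k)\cdot(v-c_k)-4s_k.$$

The coefficients $\gamma(1+q_k(y))$ are nonnegative and have sum at most $\alpha$. So by (13) the reward $\ell_{k,x}(0)$ is at most $8s_0=1$ in absolute value.

We answer the $k$th sweep using only the actions $1,\dots,k$. For $j>k$ we have $q_j\in B_{k+1}$, and (13) gives

$$\begin{aligned}\ell_{j,x}(v_k)-\ell_{k,x}(v_k)&=(c_j-c_k)(x)+\gamma(\mathbf 1+q_j)\cdot(c_k-c_j)\\&\qquad+\gamma s_{k-1}(q_j-q_k)\cdot z_k+4(s_k-s_j)\\&<8s_k-\gamma s_{k-1}\tau=0.\end{aligned}$$

Thus every answer is correct for the completed problem with actions $1,\dots,n+1$.

It remains to locate $u^*$. Write $c=c_{n+1}$. By (13), $\ell_{k,x}(c)\le c(x)$ for every $k$, while $\ell_{n+1,x}(c)=c(x)-4s_{n+1}$. Hence $\|Uc-c\|\le4s_{n+1}$, and by (1),

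$$\|u^*-c\|\le4ts_{n+1}\le s_n/(4\sqrt m).$$

By (13) and (14), $\|v_{n+1}-c\|\ge s_n/(2\sqrt m)$. The error of the estimate is therefore at least $\eta^n/(32\sqrt m)$. The theorem follows with $\kappa=\big(\kappa_0/(32\sqrt m)\big)^{N/2}$. ∎

**Corollary 3.** *Fix $N\ge2$ and $0<\alpha<1$, and consider all problems with finite action sets and rewards in $[-1,1]$. As $\varepsilon\to0$, the least number of sweeps with which a deterministic method can always enclose $u^*$ between bounds at most $\varepsilon$ apart is*

$$\Big(\frac N2+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*This holds whether or not the rewards and transition probabilities of the maximizing actions are supplied. Both methods of Section 3, started at $v_1=0$, attain it.*

*Proof.* With $v_1=0$ we have $G\le2t$. By Theorem 2 and Corollary 2, the distance between the bounds is at most $\exp\{-(2/N)\,n\log n+O(n)\}$. Theorem 3, with the lower bound of a method taken as its estimate, shows that the worst-case distance for any deterministic method is at least $\exp\{-(2/N)\,n\log n-O(n)\}$. Solving for $n$ gives the result. ∎

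## BIBLIOGRAPHY

[1] Blackwell, D., "Discounted Dynamic Programming," *Ann. Math. Stat.* 36, 226–235 (1965).

[2] Bokanowski, O., S. Maroso, and H. Zidani, "Some Convergence Results for Howard's Algorithm," *SIAM J. Numer. Anal.* 47, 3001–3026 (2009).

[3] Chen, X., Y. Li, and M. Yannakakis, "Computing a Fixed Point of Contraction Maps in Polynomial Queries," *J. ACM* (2025); preliminary version in STOC 2024.

[4] Dudley, R. M., "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *J. Approx. Theory* 10, 227–236 (1974).

[5] Goyal, V., and J. Grand-Clément, "A First-Order Approach to Accelerated Value Iteration," arXiv:1905.09963.

[6] Howard, R. A., *Dynamic Programming and Markov Processes*, Wiley, New York (1960).

[7] Iyengar, G. N., "Robust Dynamic Programming," *Math. Oper. Res.* 30, 257–280 (2005).

[8] Kolarijani, M. A. S., and P. Mohajerin Esfahani, "From Optimization to Control: Quasi Policy Iteration," arXiv:2311.11166.

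[9] Lee, J., A. Rakhsha, E. K. Ryu, and A. Farahmand, "Deflated Dynamics Value Iteration," arXiv:2407.10454.

[10] Lee, J., and E. K. Ryu, "Accelerating Value Iteration with Anchoring," *Advances in Neural Information Processing Systems* (2023); arXiv:2305.16569.

[11] MacQueen, J., "A Modified Dynamic Programming Method for Markovian Decision Problems," Working Paper No. 81, Western Management Science Institute, University of California, Los Angeles (1965).

[12] Morton, T. E., and W. E. Wecker, "Discounting, Ergodicity and Convergence for Markov Decision Processes," *Management Science* 23, 890–900 (1977).

[13] O'Cinneide, C. A., "Entrywise Perturbation Theory and Error Analysis for Markov Chains," *Numer. Math.* 65, 109–120 (1993).

[14] Porteus, E. L., "Some Bounds for Discounted Sequential Decision Processes," *Management Science* 18, 7–11 (1971).

[15] Puterman, M. L., and S. L. Brumelle, "On the Convergence of Policy Iteration in Stationary Dynamic Programming," *Math. Oper. Res.* 4, 60–69 (1979).

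[16] Radzik, T., "Newton's Method for Fractional Combinatorial Optimization," *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 659–669 (1992).

[17] Satia, J. K., and R. E. Lave, "Markovian Decision Processes with Uncertain Transition Probabilities," *Operations Research* 21, 728–740 (1973).

[18] Scherrer, B., "Improved and Generalized Upper Bounds on the Complexity of Policy Iteration," *Advances in Neural Information Processing Systems* (2013).

[19] Zhou, W., Y. Mo, and W. Yu, "A Globally Convergent Line-Search Quasi-Newton Method for Discounted Markov Decision Processes," arXiv:2611.11073 (2026).

[20] Zurek, M., and Y. Chen, "Faster Fixed-Point Methods for Multichain MDPs," arXiv:2506.20910 (2025).
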